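# Which Sensors Need a Clock? Decentralized Observability with Periodic Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ sensors that each keep one scalar state, update it linearly, and send it to their neighbors in a strongly connected graph. Every sensor must recover the state of an observable linear plant of order $n$, together with the states of all the sensors. With constant weights, repeated eigenvalues of the plant can make this impossible. We leave the graph unchanged and ask which sensors must be given a clock, so that they can vary their weights periodically.

There are three contributions. First, we give a necessary and sufficient condition for every set of clocked sensors and every period. Second, for plants with invertible dynamics and a graph that is not complete, we show that the weights can be chosen independently of the plant exactly when the clocked sensors form a dominating set. The shortest period is then linear in $n$, and we determine it to within one. Third, for a known plant with invertible dynamics, we approximate the cheapest set of clocks within a factor $1+\ln n$. We also show that the worst-case shortest period for such plants is asymptotic to $\pi^{-1}\sqrt{12e^{\gamma}n\ln m}$ when $m\to\infty$ and $\ln n/\ln m\to\infty$, where $\gamma$ is Euler's constant.

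## 1. INTRODUCTION

A large plant is often observable from all of its sensors together but from none of them alone. Distributed observers usually overcome this by exchanging full state estimates [3]. Alexandru, Pequito, Jadbabaie and Pappas [1] proposed a much lighter scheme, in which each sensor transmits a single scalar state. These scalars are appended to the plant state, and the augmented system is required to be observable from every sensor. When it is not, they add communication links.

Adding links can be expensive. If each sensor measures its own unknown constant, constant weights work only on the complete graph. The reason is that a scalar time-invariant channel cannot separate two modes with the same eigenvalue. A sensor that varies its weights periodically can move such modes to different frequencies, and the sensors downstream can relay them with constant weights. It is therefore natural to ask *which sensors need a clock*. We show, for example, that if the dynamics are invertible and one sensor can recover the state with constant weights, then a clock at that sensor alone allows every sensor to do so.

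### Related Work

The conditions in [1] and its sequel [2] are structural and concern constant weights. For time-invariant networks, Pajic et al. [4] give a sufficient condition for stabilization that compares connectivity with geometric multiplicity, and Park and Sahai [5] give exact min-cut conditions. The period-one case of our Theorem 1 is a statement of this type. Our contribution concerns longer periods and networks that mix constant and periodic nodes.

Time variation is known to remove fixed modes in decentralized control [6]. Periodic access to a single shared channel is studied in [7], [8], and the role of eigenvalues whose ratios are roots of unity appears in the eigenvalue cycles of [9]. Li et al. [10] recently achieved estimation over scalar noisy channels on any strongly connected graph, using nonlinear time-varying codes with unrestricted memory at all nodes. To our knowledge, earlier work does not determine which nodes of a scalar-state network must be time-varying, or with what period.

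The main contributions are an exact criterion (Theorem 1), the characterization of plant-independent designs (Theorem 2), and sharp bounds on the resources needed for a known plant (Theorems 3 and 4).

Section 2 states the problems and Section 3 collects the tools. Section 4 contains the results and their proofs. Section 5 gives an example, and Section 6 concludes.

## 2. PROBLEM STATEMENT

Consider a real plant and $m\ge2$ sensors, indexed by $V=\{1,\dots,m\}$:
$$x[k+1]=Ax[k],\qquad y_i[k]=c_ix[k],\qquad x[k]\in\mathbb R^n. \tag{1}$$
Let $C$ be the matrix with rows $c_i$. Throughout, $(A,C)$ is observable. We call the plant *invertible* if $A$ is invertible.

Let $\mathcal G$ be the directed communication graph, and let $N_i$ consist of $i$ and the sensors that transmit to $i$. We use the update of [1], with weights that may depend on time:
$$z_i[k+1]=y_i[k]+\sum_{j\in N_i}w_{ij}[k]\,z_j[k]. \tag{2}$$
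The *readings* of sensor $i$ are $y_i[k]$ and $z_j[k]$ for $j\in N_i$. Throughout, $\mathcal G$ is strongly connected. This is necessary, because $z_j$ cannot affect the readings of $i$ unless there is a path from $j$ to $i$.

Let $K\subseteq V$ be the set of *clocked* sensors. A *$(K,T)$-schedule* is a $T$-periodic sequence of real matrices $W[k]=(w_{ij}[k])$, with $w_{ij}[k]=0$ for $j\notin N_i$, whose rows outside $K$ are constant. Sensor $i$ *observes* if, for every $k_0$, its readings from time $k_0$ on determine $(x[k_0],z[k_0])$. By the Cayley–Hamilton theorem, $T(n+m)$ steps are then enough. The pair $(K,T)$ is *feasible* if some $(K,T)$-schedule makes every sensor observe.

*Problem 1.* Characterize the feasible pairs $(K,T)$. ∘

The sensors need the plant model to decode their readings, but the weights need not depend on it. Call a schedule *$n$-universal* if it makes every sensor observe for every observable invertible plant of order at most $n$.

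*Problem 2.* Determine the sets $K$ that admit an $n$-universal schedule, and the period required. ∘

*Problem 3.* For a known invertible plant, find a cheapest set of clocked sensors, and determine how long the period must be in the worst case. ∘

## 3. PRELIMINARIES AND TERMINOLOGY

For $X\subseteq V$, let $N(X)=\bigcup_{i\in X}N_i$ and $\partial X=N(X)\setminus X$. The function $|\partial X|=|N(X)|-|X|$ is submodular, and it is positive for $\emptyset\ne X\ne V$. The set $K$ is *dominating* if $N(K)=V$.

For a subspace $Y\subseteq\mathbb C^m$ and $\alpha\in\mathbb C$, define
$$\delta(Y,X)=\dim\{\eta\in Y:\eta_j=0\text{ for }j\in X\},\qquad \delta_\alpha(X)=\delta\big(C\ker(A-\alpha I),X\big).$$
By observability, $C$ is injective on each eigenspace. Thus $\delta_\alpha(X)$ counts the independent eigenvectors for $\alpha$ that no sensor in $X$ measures. Clearly $\delta_\alpha(X)\le m-|X|$.

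Let $U_T$ be the group of $T$-th roots of unity. Every $T$-periodic sequence has a unique expansion $\eta[k]=\sum_{\omega\in U_T}\omega^k\hat\eta(\omega)$. In proofs we allow complex weights. A property is *generic* if it holds outside a proper algebraic subset of the weight space. It then holds for almost all real weights.

Given a sensor $i$, a number $\lambda\in\mathbb C$ and subspaces $Y_\omega\subseteq\mathbb C^m$ for $\omega\in U_T$, consider the following linear system in the $T$-periodic unknowns $(\eta,\zeta)$:
$$\lambda\zeta[k+1]=\eta[k]+W[k]\zeta[k],\qquad \hat\eta(\omega)\in Y_\omega,\qquad \eta_i\equiv0,\qquad \zeta_j\equiv0\ \ (j\in N_i). \tag{3}$$
The first lemma is the modal test for periodic systems (see [11]), adapted to (1)–(2).

**Lemma 1.** Sensor $i$ fails to observe if and only if, for some $\lambda\in\mathbb C$, system (3) with $Y_\omega=C\ker(A-\omega\lambda I)$ has a nonzero solution. ⋄

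*Proof.* The admissible sequences $\eta$ correspond bijectively, through $\eta=Cv$, to periodic sequences $v$ with $\lambda v[k+1]=Av[k]$. We may use complex trajectories, since their real and imaginary parts are trajectories.

Take a nonzero solution. If $\lambda\ne0$, then $\lambda^k(v[k],\zeta[k])$ is a nonzero trajectory with zero readings. If $\lambda=0$, a nonzero value $(v[k],\zeta[k])$ gives zero readings at time $k$ and is then mapped to zero.

Conversely, suppose that the unobservable subspace at time $k_0$ is nonzero. It is invariant under the transition matrix over one period, so it contains an eigenvector of that matrix, with eigenvalue $\mu$. If $\mu\ne0$, divide the resulting trajectory by $\lambda^k$, where $\lambda^T=\mu$. If $\mu=0$, place the last nonzero state of the trajectory at its time modulo $T$, set the other $T-1$ values to zero, and take $\lambda=0$. ∎

Next, let $L$ be a finite-dimensional complex vector space and $\mathcal Q$ a finite set. For each $q\in\mathcal Q$, let $\ell_q:L\to\mathbb C$ and $P_q:L\to\mathbb C^{r_q}$ be linear. For a tuple $w=(w_q)$ of row vectors and $Q\subseteq\mathcal Q$, put
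$$S(w)=\{\xi:\ell_q\xi=w_qP_q\xi\ \text{ for all }q\in\mathcal Q\},\qquad L(Q)=\{\xi:\ell_q\xi=0,\ P_q\xi=0\ \text{ for all }q\in Q\},$$
and $f(Q)=\dim L(Q)-|\mathcal Q\setminus Q|$. Part (ii) of the following lemma is a form of Rado's theorem [12].

**Lemma 2.**

(i) The function $f$ has a unique inclusion-minimal maximizer.

(ii) For generic $w$, $\dim S(w)\le\max f$.

(iii) If $L(\mathcal Q)=0$ and $f(Q)\le-1$ for all $Q\ne\mathcal Q$, then $\{w:S(w)\ne0\}$ has codimension at least two. ⋄

*Proof.* We have $L(Q\cup Q')=L(Q)\cap L(Q')$ and $L(Q\cap Q')\supseteq L(Q)+L(Q')$. Hence $f$ is supermodular and its maximizers are closed under intersection. This proves (i).

Let $D$ be the dimension of the space of tuples $w$. Partition the pairs $(\xi,w)$ with $\xi\in S(w)$ according to $Q=\{q:P_q\xi=0\}$. In the part indexed by $Q$, we have $\xi\in L(Q)$, and $w$ satisfies $|\mathcal Q\setminus Q|$ independent affine equations. This part has dimension at most $D+f(Q)$, which proves (ii).

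In (iii), the pairs with $\xi\ne0$ form a set of dimension at most $D-1$. Its nonempty fibers over $w$ have dimension at least one, so its projection has dimension at most $D-2$. ∎

The argument for (i) also shows that $\delta_\alpha$ is supermodular.

## 4. MAIN RESULTS

We first solve Problem 1, by choosing the constant rows one frequency at a time and the periodic rows in the time domain. A finer version of the same dimension count solves Problem 2. The resulting criterion reduces Problem 3 to a covering problem and a question about roots of unity.

### 4.1. Solution to Problem 1

In the criterion, each frequency has its own cut of the network, and the cuts must agree on the clocked sensors.

**Theorem 1.** The pair $(K,T)$ is feasible if and only if
$$\sum_{\omega\in U_T}\delta_{\omega\lambda}(X_\omega)\ \le\ \sum_{\omega\in U_T}|\partial X_\omega| \tag{4}$$
for every $\lambda\in\mathbb C$ and every family $(X_\omega)_{\omega\in U_T}$ of subsets of $V$ that have a common element and the same intersection with $K$. In that case, almost every $(K,T)$-schedule makes every sensor observe. ⋄

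We need one more lemma. Fix $i$, $\lambda$ and arbitrary subspaces $Y_\omega$ in (3), and write $u$ for the constant rows. For $K\cap\{i\}\subseteq J\subseteq K$, let $M_\omega(J)$ be the space of $(\eta,\zeta)\in Y_\omega\times\mathbb C^m$ such that
$$\eta=0\text{ on }J\cup\{i\},\qquad \zeta=0\text{ on }N(J\cup\{i\}),\qquad \omega\lambda\zeta_j=\eta_j+(W\zeta)_j\ \ (j\notin K).$$
This space depends on the schedule only through $u$. Put
$$\Delta(J)=\sum_{\omega\in U_T}\dim M_\omega(J)-T|K\setminus J|.$$

**Lemma 3.**

(i) For generic $u$,
$$\Delta(J)\le\sum_{\omega\in U_T}\max\{\delta(Y_\omega,X)-|\partial X|:\ i\in X,\ X\cap K=J\}.$$

(ii) Fix any $u$. If $\Delta(J)\le0$ for all $J$, then (3) has only the zero solution for generic periodic rows.

(iii) Fix any $u$. If $\Delta(K)=0$ and $\Delta(J)\le-1$ for all $J\ne K$, then the periodic rows for which (3) has a nonzero solution form a set of codimension at least two. ⋄

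*Proof.* Throughout, the equation in row $i$ holds automatically, since all its terms vanish.

For (i), apply Lemma 2 to the subspace of $Y_\omega\times\mathbb C^m$ given by the first two conditions defining $M_\omega(J)$. Take $\mathcal Q=V\setminus(K\cup\{i\})$, $\ell_j=\omega\lambda\zeta_j-\eta_j$ and $P_j=\zeta|_{N_j}$. With $X=J\cup\{i\}\cup Q$, the space $L(Q)$ is given by $\eta=0$ on $X$ and $\zeta=0$ on $N(X)$. Also $|\mathcal Q\setminus Q|=m-|X|-|K\setminus J|$. Therefore
$$f(Q)=\delta(Y_\omega,X)-|\partial X|+|K\setminus J|.$$
Summing the bound of Lemma 2(ii) over $\omega$ gives (i).

For (ii) and (iii), let $L$ be the space of periodic pairs satisfying (3) except for the update equations in the rows of $K$. Take
$$\mathcal Q=(K\setminus\{i\})\times\mathbb Z_T,\qquad \ell_{(j,k)}=\lambda\zeta_j[k+1]-\eta_j[k],\qquad P_{(j,k)}=\zeta[k]|_{N_j}.$$
Then $S(w)$ is the solution space of (3). The time shift preserves $L$, and hence $f$. The minimal maximizer of $f$ is therefore shift-invariant, so it has the form $Q_J=(J\setminus\{i\})\times\mathbb Z_T$.

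The Fourier expansion identifies $L(Q_J)$ with $\bigoplus_\omega M_\omega(J)$. Thus $f(Q_J)=\Delta(J)$ and $\max f=\max_J\Delta(J)$, and Lemma 2(ii) gives (ii). Under the hypothesis of (iii), the minimal maximizer is $\mathcal Q$ itself and $f(\mathcal Q)=0$, so Lemma 2(iii) applies. ∎

*Proof of Theorem 1.* Let $Y_\omega=C\ker(A-\omega\lambda I)$.

*Necessity:* Suppose that a family with common element $i$ violates (4), and fix any $(K,T)$-schedule. Consider the periodic pairs for which $\hat\eta(\omega)\in Y_\omega$ vanishes on $X_\omega$ and $\hat\zeta(\omega)$ vanishes on $N(X_\omega)$. They satisfy the last three conditions of (3), and they form a space of dimension
$$\sum_\omega\big(\delta_{\omega\lambda}(X_\omega)+m-|X_\omega|-|\partial X_\omega|\big)>\sum_\omega\big(m-|X_\omega|\big).$$
Let $r[k]=\lambda\zeta[k+1]-\eta[k]-W[k]\zeta[k]$. We claim that $\hat r_j(\omega)=0$ whenever $j\in X_\omega$. If $j\notin K$, this holds because row $j$ is constant and does not mix frequencies. If $j\in K$, then $j$ belongs to every set of the family, so $r_j\equiv0$.

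Hence $r=0$ imposes at most $\sum_\omega(m-|X_\omega|)$ equations, and (3) has a nonzero solution. By Lemma 1, sensor $i$ does not observe.

*Sufficiency:* Fix $i$. For each $\lambda$ in the finite set $U_T\cdot\operatorname{spec}(A)$, condition (4) and Lemma 3(i)–(ii) give a complex schedule for which (3) has only the zero solution. This is a rank condition, so it holds generically.

For every other $\lambda$ we have $\eta=0$. It then suffices that $z[k+1]=W[k]z[k]$ be observable from $z_i$ at each starting time. This is also a rank condition. It holds for some constant $W$ by structural observability [13], since $\mathcal G$ is strongly connected and all diagonal weights are free. Hence it holds generically. Intersecting these finitely many generic conditions over all $i$ and applying Lemma 1 completes the proof. ∎

**Remark 1.** If $K=V$, all the sets $X_\omega$ coincide. Condition (4) then says that the mean of $\delta_\alpha(X)$ over the vertices $\alpha$ of any regular $T$-gon centered at the origin is at most $|\partial X|$. ⋄

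**Remark 2.** At $\lambda=0$, condition (4) reduces to $\delta_0(X)\le|\partial X|$ for all nonempty $X$, whatever $K$ and $T$ are. Thus clocks do not remove an obstruction at the eigenvalue zero. If only the *current* state is wanted, after finitely many steps, the criterion is (4) for $\lambda\ne0$. Indeed, by the proof of Lemma 1, the absence of solutions with $\lambda\neq0$ means that the one-period transition matrix is nilpotent on the unobservable subspace. ⋄

Call $K$ *adequate* if $(K,T)$ is feasible for some $T$.

**Corollary 1.** Let $A$ be invertible and $K\ne\emptyset$. Then $K$ is adequate if and only if
$$\delta_\lambda(X)\le|\partial X|\quad\text{for all }\lambda\in\mathbb C\text{ and all }X\supseteq K. \tag{5}$$
In that case, put $a(\alpha)=\min\{\dim\ker(A-\alpha I),\,m-1\}$. The pair $(K,T)$ is feasible whenever $\sum_{\omega\in U_T}a(\omega\lambda)\le T$ for all $\lambda\ne0$, and in particular whenever $T\ge n$. ⋄

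*Proof.* For necessity, take $X_1=X$ and $X_\omega=V$ for $\omega\ne1$ in (4). Conversely, if the sets of a family contain $K$, then (5) gives (4) term by term. Otherwise they are all nonempty proper subsets of $V$. The right side of (4) is then at least $T$, and the left side is at most $\sum_\omega a(\omega\lambda)$. ∎

If sensor $i$ observes under some constant weights, the necessity argument with $T=1$ gives (5) for $K=\{i\}$. For an invertible plant, one clock at that sensor therefore serves the whole network.

### 4.2. Solution to Problem 2

On a complete graph, any constant invertible $W$ works for every plant. For the other graphs, define
$$\rho_K=1+\max\left\{\frac{m-|N(X)|}{|\partial X'|}:\ \emptyset\ne X\subseteq X'\subsetneq V,\ \ X\cap K=X'\cap K\right\}.$$
Then $1<\rho_K\le m-1$. When all sensors are clocked, $\rho_V=\max_{\emptyset\ne X\subsetneq V}(m-|X|)/|\partial X|$.

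**Theorem 2.** Suppose that $\mathcal G$ is not complete, and let $n\ge1$.

(i) If $K$ is not dominating, or if $T<n\rho_K$, then no $(K,T)$-schedule is $n$-universal.

(ii) If $K$ is dominating and $T>n\rho_K$, then almost every $(K,T)$-schedule is $n$-universal.

Thus, for dominating $K$, the shortest period is $\lceil n\rho_K\rceil$ when $n\rho_K$ is not an integer, and is $n\rho_K$ or $n\rho_K+1$ otherwise. ⋄

*Proof. Necessity:* Let $s=\min\{n,T\}$. There are nonempty sets $X\subseteq X'$ with $X\cap K=X'\cap K$ and
$$s\,(m-|N(X)|)>(T-s)\,|\partial X'|. \tag{6}$$
If $T<n\rho_K$, take a pair attaining $\rho_K$. If $K$ is not dominating, take $X'=V$, with $X=K$ when $K\ne\emptyset$, and with $X=\{i\}$ for some $N_i\ne V$ when $K=\emptyset$.

Choose $\Omega\subseteq U_T$ of size $s$ and closed under conjugation. Build a real block-diagonal plant in which each sensor outside $X$ observes its own $s\times s$ block with spectrum $\Omega$, while the sensors in $X$ measure zero. Then $\delta_\omega(X)=m-|X|$ for $\omega\in\Omega$. By (6), the family equal to $X$ on $\Omega$ and to $X'$ elsewhere violates (4) at $\lambda=1$.

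For any schedule, the proof of Theorem 1 now gives a nonzero periodic trajectory with zero readings at some sensor. We may take it to be real. If its plant component is zero, the schedule fails for every plant. Otherwise, restrict the plant to the span of $x[0],Ax[0],\dots$. The restriction is observable and invertible, and the schedule fails for it. Its order is at most $s\le n$, because the minimal polynomial of $A$ has degree $s$.

*Sufficiency:* Fix a sensor $i$ and $\Omega\subseteq U_T$ with $|\Omega|=n$. Consider (3) with $\lambda=1$, with $Y_\omega=\mathbb C^m$ for $\omega\in\Omega$, and with $Y_\omega=0$ otherwise. Let $B$ be the algebraic set of complex $(K,T)$-schedules for which this system has a nonzero solution. We will prove that
$$\textstyle\bigcup_{\lambda\ne0}\lambda B\ \text{ lies in a proper algebraic set.} \tag{7}$$

This implies (ii). Take a real schedule $W$ outside these sets for all $i$ and $\Omega$, with every $W[k]$ invertible. Suppose that it fails for an invertible plant of order at most $n$, and take $\lambda$ and $(\eta,\zeta)$ from Lemma 1. If $\lambda=0$, then $\eta=0$ and $W[k]\zeta[k]=0$, which is impossible. If $\lambda\ne0$, then $\eta$ has at most $n$ nonzero Fourier coefficients. The pair $(\eta/\lambda,\zeta)$ then shows that $W/\lambda\in B$ for some $\Omega$, a contradiction.

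*Step 1: generic constant rows.* Since $N(K)=V$, all the spaces $M_\omega(K)$ are zero, so $\Delta(K)=0$ for every $u$. For $J\ne K$ and generic $u$, Lemma 3(i) gives
$$\Delta(J)\le n\big(m-|N(J\cup\{i\})|\big)-(T-n)\min\{|\partial X'|:i\in X',\ X'\cap K=J\}\le-1,$$
because $T>n\rho_K$. Let $Z$ be the proper algebraic set of those $u$ at which some $\dim M_\omega(J)$ exceeds its generic value. By Lemma 3(iii), the fibers of $B$ over $u\notin Z$ have codimension at least two.

*Step 2: exceptional constant rows.* Let $H$ be an irreducible hypersurface contained in $Z$ that is not a cone, that is, not invariant under multiplication by nonzero scalars. We show that, at a generic point of $H$, each $\Delta(J)$ exceeds its generic value by at most one.

For $\omega\in\Omega$, the equations in the constant rows merely determine coordinates of $\eta$, so $\dim M_\omega(J)$ does not depend on $u$. For $\omega\notin\Omega$, the space $M_\omega(J)$ is the kernel of a submatrix of $\omega I-W$ with rows outside $K$.

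Choose a weight on which the equation of $H$ depends. The lines in that coordinate direction through the points of $H$ fill a dense set, so the line through a generic point of $H$ is not contained in $Z$. Moving along it changes at most one entry of each submatrix. Hence each $\dim M_\omega(J)$ exceeds its generic value by at most one at that point.

Now suppose that, for some $J$, the dimension increases on all of $H$ at two frequencies $\omega\ne\omega'$. Fix $j\notin K$, and let $e_j$ be the $j$-th unit row vector. A dilation of row $j$ of $W$ about $\omega e_j$ multiplies row $j$ of $\omega I-W$ by a nonzero scalar. These dilations preserve the set on which $\dim M_\omega(J)$ increases. They form a connected group, so they also preserve its irreducible component $H$. The same holds for the dilations about $\omega'e_j$.

Dilations about two distinct centers generate the translations along the line joining them, and therefore the dilations about every point of that line. Here the line contains the origin. Thus $H$ is invariant under scaling each constant row, so it is a cone, contrary to assumption.

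At a generic point of $H$ we therefore have $\Delta(J)\le0$ for all $J$. By Lemma 3(ii), the fiber of $B$ there has codimension at least one.

*Step 3: conclusion.* The values of $u$ not covered by Steps 1 and 2 lie in finitely many conical hypersurfaces and a set of codimension at least two. Hence $B$ itself lies in the union of finitely many conical hypersurfaces and a set of codimension at least two. Taking all nonzero scalar multiples preserves the former and raises the dimension of the latter by at most one. This proves (7). ∎

### 4.3. Solution to Problem 3

Suppose that a clock at sensor $j$ costs $\kappa_j>0$. Define
$$F(K)=\sum_{\lambda\in\operatorname{spec}(A)}\ \max_{X\supseteq K}\big(\delta_\lambda(X)-|\partial X|\big),$$
where the sum runs over distinct eigenvalues.

> **Algorithm 1: Selecting the clocked sensors.**
>
> 1. If $F(\{i\})=0$ for all $i$, return $\emptyset$.
> 2. Set $K=\emptyset$. While $F(K)>0$, add to $K$ a sensor $j$ that maximizes $\big(F(K)-F(K\cup\{j\})\big)/\kappa_j$.
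> 3. Return $K$.

**Theorem 3.** For an invertible plant and rational data, Algorithm 1 runs in polynomial time and returns an adequate set whose cost is at most $1+\ln n$ times the minimum. For some constant $c>0$, achieving the factor $c\ln n$ is NP-hard, even with unit costs and $A=C=I$. ⋄

*Proof.* The first step is correct by Theorem 1 with $T=1$.

The function $F$ is integer-valued and nonincreasing, with $F(V)=0$ and $1\le F(\emptyset)\le n$. By Corollary 1, its zeros are exactly the nonempty adequate sets. It is also supermodular. Indeed, $\delta_\lambda(X)-|\partial X|$ is supermodular, and if $X,X'$ attain the maxima for $K,K'$, then $X\cup X'$ and $X\cap X'$ are admissible for $K\cup K'$ and $K\cap K'$.

Wolsey's theorem [14] concerns a nondecreasing, integer-valued, submodular function $g$ with $g(\emptyset)=0$. It states that the greedy rule reaches $g(K)=g(V)$ at a cost within $1+\ln\max_jg(\{j\})$ of the minimum. Applying it to $g=F(\emptyset)-F$ gives the approximation factor.

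To evaluate $F$, factor the characteristic polynomial of $A$ over $\mathbb Q$. Let $\mathcal O(X)$ be the unobservable subspace of the plant for the sensors in $X$. The roots $\lambda$ of an irreducible factor $\psi$ are Galois conjugate, so
$$\delta_\lambda(X)=\dim\big(\ker\psi(A)\cap\mathcal O(X)\big)/\deg\psi.$$
This is a rational rank computation. Polynomial factorization and submodular minimization both take polynomial time [15].

Finally, let $A=C=I_m$, so that $\delta_1(X)=m-|X|$. On a graph that is not complete, the adequate sets are then exactly the dominating sets. The hardness follows from that of set cover [16], by its standard reduction to domination in connected undirected graphs. ∎

We now turn to the period. Let $\tau(n,m)$ be the largest value of the shortest feasible period, over all strongly connected graphs on $m$ sensors, all observable invertible plants of order at most $n$, and all adequate sets $K$.

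**Theorem 4.** As $m\to\infty$ and $\ln n/\ln m\to\infty$,
$$\tau(n,m)=\big(1+o(1)\big)\,\frac{\sqrt{12e^{\gamma}}}{\pi}\,\sqrt{n\ln m}.$$
⋄

For a function $a$ and a finite set $\Gamma$, write $a(\Gamma)=\sum_{\alpha\in\Gamma}a(\alpha)$. Let $\varphi$ be Euler's totient function. The first part of the following proof is Rogers' theorem on unions of residue classes [17].

**Lemma 4.** Let $a:\mathbb C\setminus\{0\}\to[0,a_{\max}]$ have finite support. For each $d$ in a finite set of positive integers, let $\Gamma_d$ be a coset of $U_d$ in $\mathbb C\setminus\{0\}$. Then
$$\sum_\alpha a(\alpha)\ \ge\ \sum_da(\Gamma_d)-a_{\max}\sum_d\big(d-\varphi(d)\big).$$
⋄

*Proof.* We first show that $|\bigcup_d\Gamma_d|\ge\sum_d\varphi(d)$. Let $q$ be a common multiple of the integers $d$. Translating each coset of $U_q$ onto $U_q$ does not enlarge the union, so assume $\Gamma_d\subseteq U_q$.

Write $U_q$ as the product of its Sylow subgroups. Each $\Gamma_d$ is a product of cosets. In one factor, replace every coset by the corresponding subgroup. The subgroups of that factor form a chain, so on each line parallel to the factor the union becomes its largest member, and does not grow. After treating all factors we have $\Gamma_d=U_d$. The union then contains the $\varphi(d)$ elements of order $d$ for each $d$, which proves the claim.

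The sum $\sum_da(\Gamma_d)$ therefore contains at most $\sum_d(d-\varphi(d))$ repeated terms, each at most $a_{\max}$. ∎

*Proof of Theorem 4.* Put $h=m-1$. Let $T$ satisfy $\ln T/\ln h\to\infty$, and put
$$E=\frac{\pi^2}{12}\,e^{-\gamma}\,\frac{T^2}{\ln h}.$$
We show that the least plant order for which an adequate set can have all of the periods $1,\dots,T$ infeasible is $(1+o(1))E$. The theorem follows by taking $T$ to be the integer part of $1\pm\varepsilon$ times the claimed value.

Let $\Phi(x,y)$ count the positive integers up to $x$ with no prime factor at most $y$. We use the following standard estimates [18], in which $p$ denotes a prime:

- $\Phi(x,y)=O(1+x/\ln y)$ for $x\ge1$ and $y\ge2$.
- $\Phi(x,y)\sim e^{-\gamma}x/\ln y$ when $y\to\infty$ and $\ln x/\ln y\to\infty$.
- There are $O(y/\ln y)$ primes up to $y$, and $\sum_{p>y}p^{-2}=O(1/(y\ln y))$.

Let $R$ be the set counted by $\Phi(T,h)$. By the second estimate, the ratios $d/T$ for $d\in R$ are asymptotically uniform on $[0,1]$. Since $\int_0^1\theta\lfloor1/\theta\rfloor\,d\theta=\sum_{s\ge1}1/(2s^2)=\pi^2/12$, we obtain
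$$\sum_{d\in R}d\lfloor T/d\rfloor=(1+o(1))E. \tag{8}$$
Also $d-\varphi(d)\le\sum_{p\mid d}d/p$, so
$$h\sum_{d\in R}\big(d-\varphi(d)\big)\le h\sum_{h<p\le T}\ \sum_{s\in R,\ s\le T/p}s=O\Big(hT+\frac{T^2}{\ln^2h}\Big)=o(E). \tag{9}$$
Here the terms $s=1$ contribute at most $hT$. The other terms occur only when $T/p>h$, and for each such $p$ they sum to $O(T^2/(p^2\ln h))$.

*Lower bound on the order.* Suppose that $K$ is adequate and that no period $t\le T$ is feasible. Then $K\ne\emptyset$. The function $a$ of Corollary 1 is bounded by $h$, and its total is at most the order of the plant. For each $t\le T$, some coset $\Gamma_t$ of $U_t$ has $a(\Gamma_t)>t$.

Fix an integer $r$, and let $h>r$. Define $a'(\beta)=\sum_{\alpha^{r!}=\beta}a(\alpha)$. This function has the same total as $a$ and is bounded by $r!\,h$.

Take $d\in R$ with $d>T/(r+1)$, and let $s=\lfloor T/d\rfloor\le r$. Since $s$ divides $r!$ and $d$ is coprime to $r!$, the map $\alpha\mapsto\alpha^{r!}$ sends $\Gamma_{sd}$ onto a coset of $U_d$. The $a'$-weight of this coset exceeds $sd=d\lfloor T/d\rfloor$.

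Apply Lemma 4 to $a'$ and these cosets. The omitted values $d\le T/(r+1)$ contribute $O(E/r)$ to (8). By (8) and (9), the order of the plant is at least $(1-O(1/r)-o(1))E$. Since $r$ is arbitrary, the lower bound follows.

*Construction.* For each $t\le T$, list its prime factors in nondecreasing order, with multiplicity. Let $s$ be the longest initial product that is smaller than $h$, and call $d=t/s$ the *core* of $t$. For each core $d$, let $t_d$ be the largest $t\le T$ with that core. Then $t_d<hd$ and $t_d\le d\lfloor T/d\rfloor$.

Choose a conjugation-invariant function $b_d:U_d\to\{0,\dots,h\}$ with total $t_d+1$ or $t_d+2$. To obtain it, start from zero and add one at a real point or at a conjugate pair, never exceeding $h$, until the total exceeds $t_d$. Extend each $b_d$ by zero and let $b=\max_db_d$. Then $b(U_t)>t$ for every $t\le T$.

A core $d\notin R$ has the form $pd'$, where $p\le h$ is its least prime factor. By maximality $sp\ge h$, so $d'\le T/h$. Separating the cases $p\le\sqrt h$ and $p>\sqrt h$, the number of such cores is at most
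$$\sqrt h\cdot\frac Th+O\Big(\frac h{\ln h}\Big)\,\Phi\Big(\frac Th,\sqrt h\Big)=o\Big(\frac T{\ln h}\Big).$$
Each contributes at most $T+2$ to the total of $b$. By (8), that total is at most $(1+o(1))E$.

For $j=1,\dots,h$, let sensor $j$ observe its own real companion block with the simple eigenvalues $\{\alpha:b(\alpha)\ge j\}$, and let $c_m=0$. This plant is observable and invertible, its order is the total of $b$, and $\delta_\alpha(\{m\})=b(\alpha)$. Place the sensors on a directed ring and take $K=V$, which is adequate by Corollary 1. For each period $t\le T$, the family $X_\omega=\{m\}$ violates (4) at $\lambda=1$. ∎

## 5. ILLUSTRATIVE EXAMPLE

Let $A=C=I_m$ on a directed ring with $m\ge3$. Since $\delta_1(\{i\})=m-1$, constant weights require every sensor to hear all the others, so $m(m-2)$ links would have to be added. The augmented system on the ring is nevertheless structurally observable. The passage from structural to numerical observability in [1, Theorem 3] therefore needs a further hypothesis when $A$ has repeated eigenvalues.

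With clocks, no link is needed. By Corollary 1, a set is adequate exactly when no two consecutive sensors are unclocked, so $\lceil m/2\rceil$ clocks are necessary and sufficient. The shortest period is $m-1$: Corollary 1 gives sufficiency, and the family $X_\omega=\{i\}$ gives necessity. By Theorem 2, the same clocks with period $n(m-1)+1$ serve all observable invertible plants of order at most $n$ at once.

For $m=3$, let $w[k]$ alternate between $1$ and $2$, and take
$$\begin{aligned}z_1[k+1]&=x_1+w[k]z_3[k],\\ z_2[k+1]&=x_2+w[k]\big(z_1[k]+z_2[k]\big),\\ z_3[k+1]&=x_3+z_2[k].\end{aligned}$$
Sensor 1 hears only the unclocked sensor 3. If its readings vanish, the last equation gives $z_2\equiv-x_3$, and the second gives $x_2=(w[k]-1)x_3$ for both values of $w[k]$. Hence the whole state is zero.

Zero readings at sensor 2 give $x_1+w[k]x_3=0$ after one step, and zero readings at sensor 3 give $x_2+w[k]x_1=0$ after one step. In both cases $x=0$, and the remaining initial sensor state vanishes because $w[k]\ne0$.

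A longer period is not always better. Suppose that each of the three sensors instead measures its own arbitrary $3$-periodic signal, and let $K=V$. Then $\delta_\alpha(X)=3-|X|$ for $\alpha\in U_3$. By Remark 1, the feasible periods are exactly those other than $1$ and $3$.

## 6. CONCLUSIONS AND FURTHER RESEARCH

We determined exactly which sets of clocked sensors, and which periods, make the scalar scheme of [1] observable from every sensor. For invertible plants on strongly connected graphs, clocks can always replace additional links. A dominating set of clocks even allows the weights to be fixed before the plant is known. On a graph that is not complete, this requires a period linear in the plant order, in contrast with the square-root law of Theorem 4 for a known plant.

The boundary case $T=n\rho_K$ of Theorem 2 remains open. Our results concern exact recovery without noise, and it would be useful to know how the number of clocks and the period affect conditioning and recovery time.

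## REFERENCES

[1] A. B. Alexandru, S. Pequito, A. Jadbabaie and G. J. Pappas, "Decentralized observability with limited communication between sensors," arXiv:1609.02651, 2016.

[2] A. B. Alexandru, S. Pequito, A. Jadbabaie and G. J. Pappas, "On the limited communication analysis and design for decentralized estimation," arXiv:1801.05849, 2018.

[3] S. Park and N. C. Martins, "Design of distributed LTI observers for state omniscience," *IEEE Trans. Autom. Control*, 2017.

[4] M. Pajic, R. Mangharam, G. J. Pappas and S. Sundaram, "Topological conditions for in-network stabilization of dynamical systems," *IEEE J. Sel. Areas Commun.*, 2013.

[5] S. Y. Park and A. Sahai, "Network coding meets decentralized control: network linearization and capacity-stabilizability equivalence," arXiv:1308.5045, 2013.

[6] B. D. O. Anderson and J. B. Moore, "Time-varying feedback laws for decentralized control," *IEEE Trans. Autom. Control*, 1981.

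[7] L. Zhang and D. Hristu-Varsakelis, "Communication and control co-design for networked control systems," *Automatica*, 2006.

[8] S. Longo, G. Herrmann and P. Barber, "Controllability, observability in networked control," *6th IFAC Symposium on Robust Control Design*, 2009.

[9] S. Y. Park and A. Sahai, "Intermittent Kalman filtering: eigenvalue cycles and nonuniform sampling," *American Control Conference*, 2011.

[10] Z. Li, M. Sun, X. Yu, M. Lei and S. Cai, "Optimal MSE decay exponent for distributed state estimation over Gaussian networks at high SNR," arXiv:2612.14530, 2026.

[11] S. Bittanti and P. Bolzern, "Discrete-time linear periodic systems: Gramian and modal criteria for reachability and controllability," *Int. J. Control*, 1985.

[12] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, 1942.

[13] C.-T. Lin, "Structural controllability," *IEEE Trans. Autom. Control*, 1974.

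[14] L. A. Wolsey, "An analysis of the greedy algorithm for the submodular set covering problem," *Combinatorica*, 1982.

[15] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[16] R. Raz and S. Safra, "A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP," *ACM Symposium on Theory of Computing*, 1997.

[17] H. Halberstam and K. F. Roth, *Sequences*, Oxford University Press, 1966, Chapter V.

[18] G. Tenenbaum, *Introduction to Analytic and Probabilistic Number Theory*, 3rd ed., American Mathematical Society, 2015, Chapters I.1 and III.6.
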